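# A Short Proof of the Large Margin Bound for Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large margin Boltzmann machines rest on a theorem of Miao and Rao: the negative log-likelihood of a Boltzmann machine is at most a sum of hinge losses, one per variable, plus a remainder that depends only on the weights. The existing proof eliminates variables one at a time and must track how each elimination disturbs the earlier hinge losses. We give a direct proof of a few lines. We index configurations by the set of variables at which they differ from the observation, apply one parity identity, and factor the resulting sum. The proof covers cliques of every size and conditional machines. It also gives a smaller remainder, whose coefficients we show to be optimal.

## 1 Introduction

A Boltzmann machine [Hinton and Sejnowski, 1983] assigns probabilities to configurations of $K$ binary variables. Its likelihood is hard to evaluate because the *partition function* has $2^K$ terms. One response is to bound the partition function, as in *convex relaxation* methods [Wainwright *et al.*, 2005]. Another is to train with an objective that examines one variable at a time, such as the *pseudo-likelihood* [Besag, 1975].

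*Large margin Boltzmann machines* (LMBMs) [Miao and Rao, 2009] combine the two approaches. The main theorem of that paper, Theorem 3.2, states that

$$\log\Pr(\mathbf v\mid\mathbf w)\ \ge\ -\Big(2\sum_i\xi_i+Kb+R(\mathbf w)\Big),\qquad R(\mathbf w)<K\log2+4\|\mathbf w\|_1,$$

where $\xi_i$ is the hinge loss of variable $i$ and $b$ depends only on the margin. Miao and Rao also use a property that comes from their proof: the remainder need only involve *interaction weights*, those of cliques with at least two output variables. This property matters. The displayed inequality alone follows from a crude count, as we will see, but that count says nothing about the hinge losses. A proof at full strength has to recover the interaction-only remainder as well.

This paper makes three contributions: (1) We prove the theorem, together with its interaction-only form, without variable elimination, induction or auxiliary lemmas. (2) We obtain a smaller remainder. For pairwise machines it is at most four times the $L_1$ norm of the edge weights, with no $K\log 2$ term. (3) We show that our coefficients cannot be lowered. The generalization bound of Miao and Rao is a separate result that does not use this theorem, and we do not treat it.

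## 2 Boltzmann Machines

**Definition 2.1.** A *Boltzmann machine* (BM) on $V=\{1,\dots,K\}$, $K\ge1$, is given by a finite list of cliques $C_j\subseteq V$ with real weights $w_j$. For $\mathbf v\in\{-1,1\}^K$, put

$$f_j(\mathbf v)=\prod_{i\in C_j}v_i,\qquad H(\mathbf v)=\sum_jw_jf_j(\mathbf v),\qquad \Pr(\mathbf v\mid\mathbf w)=\frac{e^{H(\mathbf v)}}{\sum_{\mathbf u}e^{H(\mathbf u)}}.$$

Cliques may be empty or repeated.

**Definition 2.2.** Fix $\gamma>0$ and let $b=\log(e^\gamma+e^{-\gamma})-\gamma=\log(1+e^{-2\gamma})$. The *margin* of variable $i$ at $\mathbf v$ is

$$z_i=\sum_{j:\,i\in C_j}w_jf_j(\mathbf v).$$

A vector $\xi$ is *feasible* if $\xi_i\ge0$ and $z_i\ge\gamma-\xi_i$ for all $i$. The smallest feasible $\xi_i$ is the hinge loss $[\gamma-z_i]_+=\max(0,\gamma-z_i)$.

### 2.1 Relationship to Conditional Models

A *conditional* BM models $K$ binary outputs $\mathbf y$ given an input $\mathbf x$, which may be real-valued. Its features have the form $\phi_j(\mathbf x)\prod_{i\in C_j}y_i$, where $C_j$ lists only the output variables of the clique. For each fixed $\mathbf x$, it is therefore a BM on the outputs with weights $w_j\phi_j(\mathbf x)$.

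## 3 The Large Margin Bound

Define

$$R_{\rm int}(\mathbf w)=4\sum_j\Big\lfloor\frac{|C_j|}{2}\Big\rfloor|w_j|,\qquad R_{\rm all}(\mathbf w)=K(\log2-b)+2\|\mathbf w\|_1 .$$

Only interaction weights contribute to $R_{\rm int}$.

**Theorem 3.1.** *Let $R=\min(R_{\rm int},R_{\rm all})$. For every BM and every $\mathbf v$,*

$$\log\Pr(\mathbf v\mid\mathbf w)\ \ge\ -\min_{\xi\ \text{feasible}}\Big(2\sum_i\xi_i+Kb+R(\mathbf w)\Big),$$

*and $R(\mathbf w)<K\log2+2\|\mathbf w\|_1\le K\log 2+4\|\mathbf w\|_1$.*

*Proof.* For $S\subseteq V$, let $\mathbf v^S$ be $\mathbf v$ with the variables in $S$ flipped. The flip multiplies $f_j$ by $(-1)^{n_j}$, where $n_j=|S\cap C_j|$. Since $(-1)^n-1=-2n+4\lfloor n/2\rfloor$ and $\sum_jn_jw_jf_j(\mathbf v)=\sum_{i\in S}z_i$,

$$H(\mathbf v^S)-H(\mathbf v)=-2\sum_{i\in S}z_i+4\sum_j\Big\lfloor\frac{n_j}{2}\Big\rfloor w_jf_j(\mathbf v).\tag{1}$$

The last term is at most $R_{\rm int}$. Summing over $S$ gives

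$$\frac1{\Pr(\mathbf v\mid\mathbf w)}=\sum_{S\subseteq V}e^{H(\mathbf v^S)-H(\mathbf v)}\le e^{R_{\rm int}}\sum_{S\subseteq V}\prod_{i\in S}e^{-2z_i}=e^{R_{\rm int}}\prod_i\big(1+e^{-2z_i}\big).\tag{2}$$

For feasible $\xi$, each factor is at most $e^{2\xi_i}+e^{2\xi_i-2\gamma}=e^{2\xi_i+b}$. Taking logarithms proves the bound with $R_{\rm int}$.

The first sum in (2) also has $2^K$ terms, each at most $e^{2\|\mathbf w\|_1}$, so $-\log\Pr(\mathbf v\mid\mathbf w)\le Kb+R_{\rm all}$. As $\xi_i\ge0$, this proves the bound with $R_{\rm all}$. The strict inequality for $R$ holds because $b>0$. □

Applying the theorem to the weights $w_j\phi_j(\mathbf x)$ gives the form used for classification.

**Corollary 3.2.** *For a conditional BM with $|\phi_j(\mathbf x)|\le g_j$ and margins $z_i$ at $(\mathbf x,\mathbf y)$,*

$$-\log\Pr(\mathbf y\mid\mathbf x,\mathbf w)\le2\sum_{i=1}^K[\gamma-z_i]_++Kb+4\sum_j\Big\lfloor\frac{|C_j|}2\Big\rfloor g_j|w_j| .$$

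Only outputs incur a hinge loss, and only cliques with at least two outputs are penalized. With a single output the last sum vanishes, leaving the bound of the logistic loss by the hinge loss of a support vector machine.

### 3.1 Relation to earlier proofs and other local bounds

Miao and Rao [2009] first bound $\log(e^x+e^{-x})$ by a piecewise linear function, and then use this lemma to sum out one variable. The resulting slack depends on the variables that remain. To sum out the next variable, they replace a sum of products by a product of sums and control the earlier slack by a Lipschitz estimate. This costs a factor of 2 and a term in the weights shared by the two variables. The step is then repeated over all variables. Their longer paper [Miao and Rao, 2010, Section 2] uses the same elimination scheme, and we know of no other earlier proof. In our proof, every margin is evaluated at the observed $\mathbf v$ from the start. The slacks never change, so there is nothing to track or iterate.

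Summing over sets of flipped spins is a classical device, used in low-temperature expansions and in the correspondence between the Ising model and the lattice gas [Lee and Yang, 1952]. For pairwise machines, Equation (1) is that change of variables, centered at $\mathbf v$. Our contribution is to apply it to the large margin bound, for cliques of any size.

The *one-vs-each* bound [Titsias, 2016] also bounds a reciprocal probability by a product. It has one factor per competing configuration, which here would mean $2^K-1$ factors in place of $K$. The *pseudo-max* method [Sontag *et al.*, 2010] is a related local training criterion, analyzed there through consistency.

Miao and Rao [2010] noted that their objective resembles the pseudo-likelihood. Equation (1) makes the connection quantitative.

**Remark 3.3.** For every $\mathbf v$,

$$\Big|\log\Pr(\mathbf v\mid\mathbf w)-\sum_i\log\Pr(v_i\mid\mathbf v_{-i},\mathbf w)\Big|\le R_{\rm int}(\mathbf w).$$

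*Proof.* Taking $S=\{i\}$ in (1) gives $\Pr(v_i\mid\mathbf v_{-i},\mathbf w)=1/(1+e^{-2z_i})$, so (2) is one direction. The last term of (1) is also at least $-R_{\rm int}$, and the same summation gives the other. □

## 4 Optimality of the Remainder

This section is not needed for Theorem 3.1. It shows that the short proof loses nothing in the coefficients. Fix $\gamma$, and call a function $\tilde R(\mathbf w)$ *valid* if the likelihood bound of Theorem 3.1 holds for all $\mathbf w$ and $\mathbf v$ with $\tilde R$ in place of $R$.

**Theorem 4.1.**

*(a) Fix a list of cliques that includes every singleton. If $c+\sum_{j:|C_j|\ge2}c_j|w_j|$ is valid, then $c_j\ge4\lfloor|C_j|/2\rfloor$ for each $j$ in the sum.*

*(b) If $\alpha K+\beta\|\mathbf w\|_1$ is valid for all BMs, then $\alpha\ge\log2-b$ and $\beta\ge2$.*

*Proof.* Let $\mathbf v=(1,\dots,1)$. Give one clique $C$ of size at least two the weight $t\ge\gamma$. Give the singleton $\{i\}$ the weight $\gamma-t$ if $i\in C$ and $\gamma$ otherwise, and set all other weights to zero. Every margin equals $\gamma$, so $\xi=0$ is feasible. Keeping only the term $S=V$ in the first sum of (2), and evaluating it by (1), shows that any valid $\tilde R$ satisfies

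$$Kb+\tilde R(\mathbf w)\ \ge\ -\log\Pr(\mathbf v\mid\mathbf w)\ \ge\ 4\lfloor|C|/2\rfloor\,t-2K\gamma.\tag{3}$$

Letting $t\to\infty$ proves (a).

For (b), take $C=V$ with $K$ even. Then $\|\mathbf w\|_1=(K+1)t-K\gamma$, so letting $t\to\infty$ in (3) gives $\beta\ge2K/(K+1)$. Since $K$ can be arbitrarily large, $\beta\ge2$.

Finally, take the BM whose only clique is $V$, with weight $\gamma$. Again $\xi=0$ is feasible. The partition function is $2^{K-1}(e^\gamma+e^{-\gamma})$, so $-\log\Pr(\mathbf v\mid\mathbf w)=(K-1)\log2+b$. Validity requires $\alpha K+\beta\gamma\ge(K-1)(\log2-b)$, and letting $K\to\infty$ gives $\alpha\ge\log2-b$. □

**Remark 4.2.** Equation (3) explains the minimum in Theorem 3.1. Suppose first that all cliques have size at most three, which includes the pairwise machines in the experiments of Miao and Rao. Then $R_{\rm int}\le4\|\mathbf w\|_1$, so $R_{\rm int}$ is both interaction-only and below $K\log2+4\|\mathbf w\|_1$.

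If the machine has all singletons and a clique $C$ of size at least four, no valid remainder has both properties. Such a remainder would be unchanged by setting the singleton weights to zero, so in the example leading to (3) it would be below $K\log2+4t$. But (3) requires it to be at least $8t-K(2\gamma+b)$, a contradiction for large $t$.

## 5 Conclusions and Future Work

The large margin bound follows from comparing every configuration with the observed one. Up to an error controlled by the interaction weights, the effects of individual flips add, and the partition function is then bounded by a product. This proves the theorem of Miao and Rao and its conditional form, with optimal coefficients in the remainder.

The examples that force the coefficients of $R_{\rm int}$ use large singleton weights that cancel a large interaction. It would be useful to know whether an efficiently computable remainder that is sensitive to such cancellation gives a better regularizer for LMBMs.
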